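# Linear Convergence of C-FISTA for Order-Preserving Quasi-Variational Inequalities at Generic Levels, without a Smallness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear convergence of projection methods for quasi-variational inequalities is usually derived from a smallness condition that makes the iteration a contraction. We show that order-preserving problems with an invariant order interval need no such condition once the constraint is shifted by one generic scalar, called the level. The results cover finite-dimensional problems with a strongly monotone, Lipschitz, off-diagonally nonincreasing operator and an increasing constraint map whose projections have an arbitrary Lipschitz constant. They also cover elliptic implicit obstacle problems with a bounded nonnegative load and an increasing obstacle map that is Lipschitz from $L^q$ to $L^\infty$, $q<\infty$.

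Started at an end point of the interval, the C-FISTA projection algorithm converges linearly at almost every level, with an explicit rate. From any other prescribed point of the interval, its version with a small relaxation parameter $\alpha$ converges linearly outside a set of levels of measure $O(\alpha)$, and this order is sharp. For discrete obstacle problems with a diagonally dominant gradient operator, a second algorithm has square-root dependence on the condition number, up to a logarithm, outside a small set of levels.

**Keywords:** Quasi-variational inequalities; C-FISTA; Order-preserving maps; Linear convergence; Smoothed analysis

**MSC classification:** 47H07, 47J20, 47J25, 65K15, 37C65.

## 1 Introduction

Let $H$ be a real Hilbert space, let $\mathcal A:H\to H$, and let $K:H\rightrightarrows H$ have nonempty, closed and convex values. The *quasi-variational inequality* (QVI) asks for $x_*\in K(x_*)$ with

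$$\langle \mathcal A(x_*),x-x_*\rangle\ge0\quad\text{for all }x\in K(x_*).\tag{1}$$

Its solutions are the fixed points of the gradient projection step

$$T(x)=P_{K(x)}(x-\gamma\mathcal A(x)),\qquad\gamma>0.\tag{2}$$

Mijajlović et al. [13] studied the relaxed iteration

$$x_{k+1}=(1-\alpha)x_k+\alpha T(x_k).\tag{3}$$

Yao, Jolaoso and Shehu [23] added the momentum and correction terms of C-FISTA [5], with a parameter $0<\theta\le1/\phi$, where $\phi$ is the golden ratio. They proved linear convergence for $\mu$-strongly monotone, $L$-Lipschitz $\mathcal A$ under the condition of Noor and Oettli [15]:

$$\|P_{K(x)}(z)-P_{K(y)}(z)\|_H\le\lambda\|x-y\|_H,\qquad \lambda+\sqrt{1-\mu^2/L^2}<1.\tag{4}$$

Nesterov and Scrimali [14] need only $\lambda<\mu/L$. For moving sets and gradient operators, Wachsmuth [22] proved uniqueness when $\lambda<2\sqrt{\mu L}/(\mu+L)$, and he showed that both thresholds are sharp. More recent methods assume strong monotonicity of a pair of operators [1], or use calmness with small moduli or conditions ensuring uniqueness [11].

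The original QVIs of Bensoussan and Lions [3] have another structure: they preserve order. Tartar [20] showed that such problems have a least and a greatest solution, with no smallness condition. Quantitative results in this setting use further hypotheses. Concavity of the obstacle map underlies both the geometric convergence theorem of Hanouzet and Joly [6] and the stability theory of Christof and Wachsmuth [4]. Without such hypotheses, the iteration can converge sublinearly or oscillate forever.

We show that these failures are exceptional, and we measure how exceptional they are. We consider the family

$$K_t(x)=\Gamma\big(c(x)+\Lambda t\big),\qquad t\in\mathbb R,\tag{5}$$

where $\Gamma$ and $c$ are increasing and the scalar $\Lambda t$ is added to every component. Here $\Lambda$ is a Lipschitz constant of $c$ and only fixes the unit of the *level* $t$. In an obstacle problem, $t$ raises or lowers the obstacle.

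**Our Contributions.** Under Assumption 3.1, which we verify for the two classes of QVIs named in the abstract, we prove the following.

- From an extremal starting point, C-FISTA converges linearly for almost every $t$ (Theorem 3.4). For a uniformly random level, the iteration count is polynomial in the problem parameters with high probability.
- From any prescribed starting point and for almost every $t$, either the steps stay bounded away from zero or the convergence is linear (Theorem 3.5).
- For small $\alpha$, the first alternative occurs only on a set of levels of measure $O(\alpha)$ (Theorem 3.6). This order is attained (Example 4.1).
- For discrete obstacle problems with a diagonally dominant gradient operator, Nesterov acceleration is available outside a small set of levels (Theorem 3.9).

The closest precedents for Theorems 3.5 and 3.6 are the generic convergence theorems for monotone dynamical systems of Hirsch [8], Poláčik and Tereščák [16], and Hess and Poláčik [7]. Those theorems are qualitative and use smoothness and strong order preservation, both of which projections lack. Extracting estimates at almost every parameter from monotonicity is Struwe's idea [19]. Our compactness hypothesis is of the type used in [9, 12], and the probabilistic reading follows Spielman and Teng [18].

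**Outline.** Section 2 collects notation and known facts. Section 3 contains the algorithms, the convergence theorems and their application to QVIs. Section 4 gives examples on sharpness, and Section 5 concludes.

## 2 Preliminaries

Let $\Omega$ be a probability space. We regard $\mathbb R^n$ as the functions on $n$ equally likely points, and we identify scalars with constant functions. The symbol $\|\cdot\|$ denotes a fixed one of the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, so that $\|\cdot\|_1\le\|\cdot\|$. For $s\ge0$ write

$$x\preceq_s y\quad\Longleftrightarrow\quad\|(x-y)_+\|\le s.$$

Thus $\preceq_0$ is the pointwise order.

**Definition 2.1.**

- A map is *increasing* if it preserves the pointwise order.
- $\mathcal A:\mathbb R^n\to\mathbb R^n$ is *off-diagonally nonincreasing* if $\mathcal A_i$ is nonincreasing in $x_j$ for $j\ne i$.
- $\Gamma:\mathbb R^m\rightrightarrows\mathbb R^n$ is *increasing* if $v\le v'$, $z\in\Gamma(v)$ and $z'\in\Gamma(v')$ imply $z\wedge z'\in\Gamma(v)$ and $z\vee z'\in\Gamma(v')$.

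The first lemma combines Lebesgue's differentiation theorem with the Hardy–Littlewood inequality on the line. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 2.2.** *Let $g:\mathbb R\to\mathbb R$ be nondecreasing with $\sup g-\inf g\le D$, and put*
$$g^*(t)=\sup_{s>0}\frac{g(t+s)-g(t-s)}s.$$
*Then $g$ is differentiable almost everywhere, $\int g'\le D$, and $|\{g^*>a\}|\le4D/a$ for all $a>0$.*

The next lemma is a case of Topkis's theorem [21].

**Lemma 2.3.** *If $\Gamma$ is increasing with nonempty, closed and convex values, then $(z,v)\mapsto P_{\Gamma(v)}(z)$ is increasing.*

*Proof.* Let $z\le z'$ and $v\le v'$. Denote the two projections by $u,u'$, and put $d=(u-u')_+$. Then $u-d\in\Gamma(v)$ and $u'+d\in\Gamma(v')$. Adding the two projection inequalities gives $\langle z'-z,d\rangle+\|d\|_2^2\le0$, so $d=0$. □

**Lemma 2.4** ([2, Theorems 10.16 and 10.42]). *Let $\mathcal A=\nabla f$ be $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$, and let $\kappa=L/\mu$. Let $\hat y$ minimize $f$ on a closed convex set. From any $y$, take one gradient projection step with step size $1/L$, and then $J$ FISTA steps with momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The result $y'$ satisfies*
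$$\|y'-\hat y\|_2^2\le\kappa(1-\kappa^{-1/2})^J\|y-\hat y\|_2^2.$$

## 3 Main Results

We first isolate the properties of the step (2) that the proofs use. Fix bounded functions $\underline x\le\bar x$, and put $X=\{x:\underline x\le x\le\bar x\}$ and $D=\|\bar x-\underline x\|>0$.

**Assumption 3.1.** The maps $T_t:X\to X$, $t\in\mathbb R$, satisfy the following for some $\nu\in(0,1/2]$ and $B\ge1$:

$$x\preceq_s y\ \text{ and }\ t'\ge t+s\quad\Longrightarrow\quad T_tx\preceq_{(1-\nu)s}T_{t'}y,\tag{6}$$

$$\|T_tx-T_{t'}y\|\le\max\big\{(1-\nu)\|x-y\|,\ B(\|x-y\|_1+|t-t'|)\big\}.\tag{7}$$

Condition (6) says that raising the level compensates for the motion of the constraint. With $s=0$ it shows that $T_tx$ is increasing in $(x,t)$. In finite dimensions, (7) is just Lipschitz continuity. The constant $B$ may be arbitrarily large.

---

**Algorithm 1** Relaxed C-FISTA

1: Fix $0<\theta\le1/\phi$, $0<\alpha\le1$, and a point $x_0=z_0\in X$ that does not depend on $t$.

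2: For $k=0,1,\dots$, compute
$$\begin{cases}w_k=(1-\theta)x_k+\theta z_k,\\ x_{k+1}=(1-\alpha)w_k+\alpha T_tw_k,\\ z_{k+1}=\frac\theta{1+\theta}z_k+\frac1{1+\theta}w_k+\theta(x_{k+1}-w_k).\end{cases}$$

---

**Remark 3.2.**
(a) This is Algorithm 1 of [23], with the relaxation of [23, Remark 3.7]. The bound $\theta\le1/\phi$ means that $\frac1{1+\theta}-\theta\ge0$, which makes the algorithm preserve order.

(b) Theorems 3.4–3.6 also hold for (3), with $\theta$ replaced by $1$ in the constants. The proofs apply with $x_k=z_k=w_k$.

Put $\omega=\theta\alpha\nu$, and write the iteration as $p_{k+1}=U_tp_k$, where $p_k=p_k(t)=(x_k,z_k)$. For a pair $p=(x,z)$ let
$$\|p\|=\max\{\|x\|,\|z\|\},\qquad\|p\|_1=(1-\theta)\|x\|_1+\theta\|z\|_1.$$
Set $r_k=\alpha(T_tw_k-w_k)$, $\delta_k=z_k-x_k$ and $\varrho=\theta(1-\theta)/(1+\theta)$. Direct substitution gives

$$x_{k+1}-x_k=r_k+\theta\delta_k,\qquad z_{k+1}-z_k=\theta r_k-\tfrac{1-\theta}{1+\theta}\delta_k,\tag{8}$$

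$$\delta_{k+1}=\varrho\delta_k-(1-\theta)r_k,\qquad w_{k+1}-w_k=(1-\theta+\theta^2)r_k+\theta\varrho\delta_k.\tag{9}$$

Here $\varrho\le0.18$, $\theta\varrho\le1/8$ and $3/4\le1-\theta+\theta^2\le1$.

**Lemma 3.3.** *Let Assumption 3.1 hold, and let $p,\tilde p\in X^2$.*

*(i) If $p\preceq_s\tilde p$ and $t'\ge t+s$, then $U_tp\preceq_{(1-\omega)s}U_{t'}\tilde p$. Hence $p^+\preceq_s\tilde p^+$ whenever $\|p^+-U_tp\|+\|\tilde p^+-U_{t'}\tilde p\|\le\omega s$. In particular, $p_k(t)$ is increasing in $t$.*

*(ii) We have*
$$\|U_tp-U_{t'}\tilde p\|\le(1-\omega)\|p-\tilde p\|+\alpha B(\|p-\tilde p\|_1+|t-t'|),\tag{10}$$
$$\|U_tp-U_t\tilde p\|\le\max\{(1-\omega)\|p-\tilde p\|,\ 2B\|p-\tilde p\|_1\}.\tag{11}$$

*(iii) If $\{p_k\}$ is Cauchy for $\|\cdot\|_1$, it converges in $\|\cdot\|$ to a pair $(x_*,x_*)$ with $T_tx_*=x_*$.*

*Proof.* Each component of $U_t(x,z)$ is a convex combination of $x$, $z$ and $T_tw$, in which $T_tw$ has weight $\alpha$ or $\theta\alpha$. So (i) follows from (6) and the convexity of $\|(\cdot)_+\|$, and (10) follows from (7).

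For (11), put $s=\max\{\|p-\tilde p\|,2B\|p-\tilde p\|_1\}$. Since $\nu\le1/2$, (7) gives $\|T_tw-T_t\tilde w\|\le(1-\nu)s$. The left side of (11) is therefore at most $(1-\omega)s$.

In (iii), the bounded numbers $e_k=\sup_j\|p_{k+j}-p_k\|$ satisfy $e_{k+1}\le\max\{(1-\omega)e_k,o(1)\}$ by (11). Hence $e_k\to0$. In the limit both expressions in (8) vanish, which forces $r=\delta=0$. □

**Theorem 3.4.** *Let Assumption 3.1 hold. Then $T_t$ has a greatest fixed point $M(t)$, and $g(t)=\int_\Omega M(t)$ is nondecreasing. Algorithm 1 started at $\bar x$ satisfies*

$$\max\{\|x_k-M(t)\|,\|z_k-M(t)\|\}\le11BD\exp\Big(-\frac{\theta\alpha\nu\,k}{36B(1+g^*(t))}\Big),\tag{12}$$

*where $|\{g^*>a\}|\le4D/a$ for all $a>0$. In particular, it converges linearly for almost every $t$. The same holds for the starting point $\underline x$ and the least fixed point.*

*Proof.* The sequence $p_k(t)$ decreases in $k$ and stays above every fixed point. By monotone convergence and Lemma 3.3(iii), it converges to $P(t)=(M(t),M(t))$, where $M(t)$ is the greatest fixed point. Lemma 2.2 applies to $g$.

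Fix $t$ with $g^*(t)<\infty$. Let $N=\lceil1/\omega\rceil$, so that $(1-\omega)^N\le1/2$, and put
$$A_j=\|p_{jN}-p_{(j+1)N}\|,\qquad G_j=\|p_{jN}-P(t)\|_1.$$
For $jN\le k<(j+1)N$, monotonicity gives $\|p_k-p_{k+N}\|_1\le G_j-G_{j+2}$. Applying (11) to these $N$ pairs, we obtain

$$A_{j+1}\le\tfrac12A_j+2B(G_j-G_{j+2}).\tag{13}$$

Next let $s=2A_j$. We claim that $p_{jN}(t)\preceq_sp_{iN}(t+s)$ for every $i$. This is clear for $i=0$. If it holds for $i$, then $N$ applications of Lemma 3.3(i) give
$$p_{(j+1)N}(t)\preceq_{s/2}p_{(i+1)N}(t+s).$$
Since $A_j=s/2$, the claim follows for $i+1$. Letting $i\to\infty$ and integrating over $\Omega$ yields

$$G_j\le s+g(t+s)-g(t)\le2(1+g^*(t))A_j.\tag{14}$$

Define $\Psi_j=A_j+2B(G_j+G_{j+1})$. By (13) and (14),
$$\Psi_{j+1}\le\Psi_j-\tfrac12A_j,\qquad\Psi_j\le9B(1+g^*(t))A_j.$$
Since $\Psi_0\le5BD$, it follows that
$$\|p_{jN}-P(t)\|\le\sum_{i\ge j}A_i\le2\Psi_j\le10BD\exp\Big(-\frac j{18B(1+g^*(t))}\Big).$$
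The error is nonincreasing in $k$, and $\lfloor k/N\rfloor\ge\omega k/2-1$. This proves (12). For the least fixed point, apply the result to $x\mapsto-T_{-t}(-x)$. □

From other starting points the iterates need not be monotone, and they need not converge. Nevertheless, slow convergence is confined to a null set of levels.

**Theorem 3.5.** *Let Assumption 3.1 hold, and fix any $x_0$, $\theta$ and $\alpha$ in Algorithm 1. There is a function $h\ge0$ with $\int_{\mathbb R}h\le D$ such that, for almost every $t$, one of the following holds:*

*(a) $\inf_k\|p_{k+1}-p_k\|>0$;*

*(b) $x_k$ and $z_k$ converge to a fixed point $x_*$ of $T_t$, and*
$$\limsup_{k\to\infty}\|p_k-(x_*,x_*)\|^{1/k}\le1-\frac{\theta\alpha\nu}{2B(1+h(t))}.$$

*Proof.* Put $g_k(t)=\int_\Omega w_k(t)$ and $\bar g=\limsup_kg_k$. These functions are nondecreasing, with oscillation at most $D$. Let $h=\bar g'$, and let $Z$ be the set of levels at which (a) fails.

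*Step 1: convergence.* Let $t^-<\tau<t^+$ with $\tau\in Z$, and let $s>0$ be smaller than both gaps. Choose $k$ with $\|p_{k+1}(\tau)-p_k(\tau)\|\le\omega s$. Apply Lemma 3.3(i), keeping $p_k(\tau)$ fixed. By induction,

$$p_j(t^-)\preceq_sp_k(\tau)\preceq_sp_j(t^+)\qquad(j\ge k).\tag{15}$$

As $s$ can be arbitrarily small,

$$\lim_{i,j\to\infty}\|(p_i(t^-)-p_j(t^+))_+\|=0.\tag{16}$$

All but countably many $t\in Z$ are continuity points of $\bar g$ and accumulation points of $Z$ from both sides. Take such a $t$. By (16), $\bar g(t^-)\le\liminf_jg_j(t)$ for every $t^-<t$. Hence $g_j(t)\to\bar g(t)$.

For $t^+>t$ we have
$$(p_i(t)-p_j(t))_+\le(p_i(t)-p_j(t^+))_++p_j(t^+)-p_j(t).$$
So (16) gives
$$\limsup_{i,j\to\infty}\|(p_i(t)-p_j(t))_+\|_1\le\bar g(t^+)-\bar g(t).$$
Letting $t^+\downarrow t$ shows that $\{p_k(t)\}$ is Cauchy for $\|\cdot\|_1$. It converges by Lemma 3.3(iii).

*Step 2: the rate.* Let $Z'$ be the Borel set of levels at which the iteration converges, and let $P(t)$ be the limit. The map $P$ is increasing on $Z'$. Applying (7) to two fixed points gives

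$$\|P(t')-P(t)\|\le B\big(|\bar g(t')-\bar g(t)|+|t'-t|\big),\qquad t,t'\in Z'.\tag{17}$$

Let $t\in Z'$ be a density point of $Z'$ at which $\bar g$ is differentiable. Put $a=B(1+h(t))$, and fix $\rho\in(1-\frac\omega{1+a},1)$. For small $s>0$, choose $\tau(s)\in Z'$ with $t+s\le\tau(s)\le t+s+o(s)$. By (17),
$$\|P(\tau(s))-P(\tau(\rho s))\|\le a(1-\rho)s+o(s).$$
Since $1-\omega+a(1-\rho)<\rho$, Lemma 3.3(i) provides $s_0>0$ such that
$$p_k(t)\preceq_sP(\tau(s))\quad\Longrightarrow\quad p_{k+1}(t)\preceq_{\rho s}P(\tau(\rho s))\qquad(0<s\le s_0).$$
The premise holds for $s=s_0$ and large $k$, because $p_k(t)\to P(t)\le P(\tau(s_0))$. Iterating and using (17), we find $\|(p_k(t)-P(t))_+\|=O(\rho^k)$. Levels below $t$ give the same bound for the negative part. Since $1+a\le2a$, (b) follows. □

Our central result is that relaxation makes alternative (a) rare. A long shift of the orbit in time can be imitated by a very small change of level. Monotonicity limits the effect of such a change at most levels, so the orbit must slow down.

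**Theorem 3.6.** *Let Assumption 3.1 hold, fix any $x_0\in X$, and suppose that*
$$\varepsilon:=2\cdot10^6\,\frac{\alpha B^3}{(\theta\nu)^2}\le1.$$

*(i) Outside a set of levels of measure at most $\varepsilon D$, Algorithm 1 converges linearly to a fixed point $x_*$ of $T_t$, at the rate in Theorem 3.5(b).*

*(ii) For each integer $R\ge1$, outside a set of levels of measure at most $8\varepsilon D$, which may depend on $R$,*
$$\|p_k-(x_*,x_*)\|\le\alpha^{-3}2^{-R}D\qquad\text{for all }k\ge R/\alpha^2.$$

*Proof.* Put
$$N=\Big\lfloor\frac1{50\alpha B}\Big\rfloor,\qquad\ell=\frac{\omega N^2}{14},\qquad b=\frac B{\theta\nu}.$$
Then $\alpha B\le1/100$, $N\ge1/(100\alpha B)$ and $8b/\ell\le\varepsilon\le1$.

*Step 1: the steps vary slowly.* We show by induction that
$$\|\delta_k\|\le\tfrac32\|r_k\|,\qquad\|r_{k+1}-r_k\|\le3\alpha B\|r_k\|.$$
The first bound holds for $k=0$. Given the first bound at $k$, (9) yields $\|w_{k+1}-w_k\|\le\frac{19}{16}\|r_k\|$. This gives the second bound, because $T_t-I$ is $2B$-Lipschitz. Then $\|\delta_{k+1}\|\le1.27\|r_k\|\le\frac32\|r_{k+1}\|$, which completes the induction.

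Consequently $\|r_{k+i}-r_k\|\le(e^{0.12}-1)\|r_k\|\le\frac17\|r_k\|$ for $0\le i\le2N$. Summing (9), we get
$$\|w_{k+N}-w_k\|\ge N\big(\tfrac34\cdot\tfrac67-\tfrac3{16}\cdot\tfrac87\big)\|r_k\|=\tfrac37N\|r_k\|.$$
By (8), $\|p_{j+1}-p_j\|\le2\|r_j\|$ for every $j$. Therefore

$$\|p_{k+i+1}-p_{k+i}\|\le\frac6N\|p_{k+N}-p_k\|\qquad(0\le i\le2N).\tag{18}$$

*Step 2: sensitivity to the level.* Call $k$ *good for $t$* if
$$2s+\|p_k(t+s)-p_k(t-s)\|\le\ell s\qquad\text{for all }s>0.$$
With $g_j$ as in the previous proof, let $f_k=\omega\sum_{j<k}(1-\omega)^{k-1-j}g_j$. This function is nondecreasing, with oscillation at most $D$. The orbits at $t-s$ and $t+s$ are ordered and have the same starting point. So (10) gives
$$\|p_k(t+s)-p_k(t-s)\|\le b\big(f_k(t+s)-f_k(t-s)+2s\big).$$
Since $\ell\ge8b$ and $b\ge1$, the time $k$ is good whenever $f_k^*(t)\le\ell/(2b)$. By Lemma 2.2,

$$|\{t:k\text{ is not good for }t\}|\le8bD/\ell\le\varepsilon D\qquad\text{for every }k.\tag{19}$$

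Moreover, $p_k(t)$ lies between $p_k(t-s)$ and $p_k(t+s)$. Hence, if $k$ is good,

$$p_k(t-s)\preceq_sy\preceq_sp_k(t+s)\quad\Longrightarrow\quad\|y-p_k(t)\|\le\ell s.\tag{20}$$

*Step 3: trading time for level.* Fix $t$. Let $\mathcal S(k,i,s)$ be the statement
$$p_k(t-s)\preceq_sp_{k+i}(t)\preceq_sp_k(t+s).$$
By Lemma 3.3(i), it passes from $k$ to $k+1$. Both $\mathcal S(k,0,s)$ and $\mathcal S(0,N,D)$ always hold. We claim that, for good $k$ and $0\le i<N$,

$$\mathcal S(k,N,s)\ \text{ and }\ \mathcal S(k,i,s/2)\quad\Longrightarrow\quad\mathcal S(k+N,i+1,s/2).\tag{21}$$

To prove this, run slightly faster along the orbit by setting
$$y_j=\big(1-\tfrac jN\big)p_{k+i+j}+\tfrac jN\,p_{k+i+j+1},\qquad0\le j\le N.$$
By (18) and (20), every step of the orbit involved here has norm at most $6\ell s/N$.

The only nonlinear part of $U_t$ is the $B$-Lipschitz map $T_t$, whose weight is at most $\alpha$. So on any segment $[p,\tilde p]$, the map $U_t$ differs from its affine interpolant by at most $\alpha B\|p-\tilde p\|$. It follows that
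$$\|y_{j+1}-U_ty_j\|\le\Big(\frac1N+\alpha B\Big)\frac{6\ell s}N\le\frac{7\ell s}{N^2}=\frac{\omega s}2.$$
Lemma 3.3(i) now gives, by induction on $j$,
$$p_{k+j}(t-s/2)\preceq_{s/2}y_j\preceq_{s/2}p_{k+j}(t+s/2).$$
Since $y_N=p_{k+N+i+1}$, this proves (21).

Applying (21) with $i=0,\dots,N-1$, we see that any $N$ further good multiples of $N$ turn $\mathcal S(\cdot,N,s)$ into $\mathcal S(\cdot,N,s/2)$. These good times need not be consecutive.

*Step 4: conclusion.* By (19) and Fatou's lemma, the levels with only finitely many good multiples of $N$ form a set of measure at most $\varepsilon D$. At every other level, Step 3, (20) and (18) give $\inf_k\|p_{k+1}-p_k\|=0$. Theorem 3.5 then proves (i).

For (ii), let $k=2N^2R$ and $s=N2^{-R}D$. By (19) and Markov's inequality, outside a set of measure $3\varepsilon D$ the time $k$ is good, and so are at least $NR$ multiples of $N$ below $k$. At such levels $\mathcal S(k,N,2^{-R}D)$ holds, and
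$$\|p_{k+1}-p_k\|\le6\ell\,2^{-R}D/N\le\omega s.$$

Outside a set of measure $8\varepsilon D$, this last bound holds at both levels $t\pm s$, the time $k$ is good for $t$, and (i) holds at $t$. As in (15), we then have $p_k(t-s)\preceq_sp_j(t)\preceq_sp_k(t+s)$ for all $j\ge k$. By (20), these iterates lie within $2\ell s\le\alpha^{-3}2^{-R}D$ of their limit. Finally, $k\le R/\alpha^2$. □

We now verify Assumption 3.1 for two classes of QVIs.

**Corollary 3.7.** *Let $H=(\mathbb R^n,\|\cdot\|_2)$. Let $\mathcal A$ be $\mu$-strongly monotone, $L$-Lipschitz and off-diagonally nonincreasing, and let $0<\gamma\le\mu/L^2$. Let $K_t$ be given by (5), where $c$ and $\Gamma$ are increasing, $\Gamma$ has nonempty, closed and convex values, and*
$$\|c(x)-c(y)\|_\infty\le\Lambda\|x-y\|_2,\qquad\|P_{\Gamma(v)}z-P_{\Gamma(v')}z\|_2\le\Lambda'\|v-v'\|_\infty$$
*for arbitrary constants $\Lambda,\Lambda'>0$. Then Theorems 3.4–3.6 apply to the QVI at the levels for which the step (2) maps $X$ into itself, with*
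$$\nu=\gamma\mu/2,\qquad B=(1+\Lambda\Lambda')\sqrt n.$$

*Proof.* Let $F=I-\gamma\mathcal A$ and $T_tx=P_XP_{K_t(x)}F(x)$. At the levels in question, this is the step (2). The map $F$ is increasing, because $\gamma L\le1$ and $\mathcal A$ is off-diagonally nonincreasing. Its Lipschitz constant is at most $\sqrt{1-\gamma\mu}\le1-\nu$.

Let $x\preceq_sy$ and $t'\ge t+s$, and put $u=x\wedge y$. Then $\|x-u\|_2\le s$, so
$$c(x)+\Lambda t\le c(u)+\Lambda(t+s)\le c(y)+\Lambda t'.$$
By Lemma 2.3, $P_XP_{K_t(x)}F(u)\le T_{t'}y$. The left side is within $(1-\nu)s$ of $T_tx$, which proves (6). Condition (7) follows from the Lipschitz bounds and $\|\cdot\|_2\le\sqrt n\|\cdot\|_1$. □

The invariance holds at every level if $\Gamma$ takes its values in $X$. The corollary covers boxes with increasing Lipschitz bounds, also after clipping to a fixed box. The product $\Lambda\Lambda'$ plays the role of $\lambda$ in (4), and it is unrestricted.

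For the second class, let $\Omega\subset\mathbb R^d$ be bounded and open, with normalized Lebesgue measure. Equip $H=H_0^1(\Omega)$ with the inner product $\int\nabla x\cdot\nabla y$. Let $0\le f\in L^\infty$, and let $\bar x\in H\cap L^\infty$ solve $-\Delta\bar x=f$. The implicit obstacle problem is (1) with
$$\mathcal A(x)=x-\bar x,\qquad K_t(x)=\{z\in H:z\le(c(x)+\Lambda t)_+\}.$$
We take $\underline x=0$ and $\gamma=1$.

**Corollary 3.8.** *Let $c:X\to L^\infty$ be increasing, and suppose that*

$$\|c(x)-c(y)\|_\infty\le\Lambda\|x-y\|_q\tag{22}$$

*for some $1\le q<\infty$ and some $\Lambda\ge1$. Then Theorems 3.4–3.6 apply to the implicit obstacle problem in the norm $\|\cdot\|_\infty$, with $\nu=1/2$ and $B=(4\Lambda)^q$. If $x_0\in H$, linear convergence in this norm implies linear convergence in $H$.*

*Proof.* For $\psi\ge0$, let $S(\psi)$ be the projection of $\bar x$ onto $\{z\in H:z\le\psi\}$. Thus $T_tx=S((c(x)+\Lambda t)_+)$. The standard comparison principle (see [10]) states that, for constants $a\ge0$,

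$$\psi\le\psi'+a\quad\Longrightarrow\quad S(\psi)\le S(\psi')+a.\tag{23}$$

It is proved like Lemma 2.3, with $d=(S(\psi)-S(\psi')-a)_+$. In particular, $0=S(0)\le S(\psi)\le S(\psi\vee\bar x)=\bar x$. By (22) and (23),

$$x\le y+s,\quad t'\ge t+s,\quad s\ge0\quad\Longrightarrow\quad T_tx\le T_{t'}y.\tag{24}$$

This implies (6). Also $\|T_tx-T_{t'}y\|_\infty\le\Lambda\|x-y\|_q+\Lambda|t-t'|$. So (7) follows from the interpolation inequality
$$\|u\|_q\le\max\{(4\Lambda)^{-1}\|u\|_\infty,\ (4\Lambda)^{q-1}\|u\|_1\}.$$

For the last assertion, put $u=S(\psi)$, $u'=S(\psi')$ and $a=\|\psi-\psi'\|_\infty$. The functional $\langle\bar x-u,\cdot\rangle$ is nonnegative on nonnegative functions. Testing the projection inequality with $(u'-a)_+$, we obtain for every $j>0$
$$\langle\bar x-u,u'-u\rangle\le\langle\bar x-u,u'\wedge a\rangle\le\langle\bar x-u,(u'+ju)\wedge a\rangle\le a\|f\|_1+\frac{\|u'\|_H^2}{4j}.$$
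Let $j\to\infty$ and add the symmetric inequality. This gives $\|u-u'\|_H^2\le2a\|f\|_1$, so $T_tw_k\to x_*$ linearly in $H$. The numbers $e_k=\max\{\|x_k-x_*\|_H,\|z_k-x_*\|_H\}$ satisfy
$$e_{k+1}\le(1-\theta\alpha)e_k+\|T_tw_k-x_*\|_H,$$
and hence also converge linearly. □

For example, (22) holds with any $q>\max\{1,d/2\}$ for $c(x)=\psi_0+(-\Delta)^{-1}\varphi(x)$, where $\psi_0$ is bounded and $\varphi$ is any nondecreasing Lipschitz function.

The bounds above show no speed-up from the momentum terms. We now obtain one for discrete obstacle problems. Let $\mathcal A$ be a gradient operator as in Corollary 3.7. Assume that it is *diagonally dominant*, meaning that $\mathcal A(x+a)\ge\mathcal A(x)$ for constants $a\ge0$. The discrete Dirichlet Laplacian is an example. Let $c$ be increasing and satisfy (22), and let

$$\Gamma(v)=\{z\in X:z\le v\vee\underline x\}.\tag{25}$$

---

**Algorithm 2** Accelerated Method with a Decreasing Level

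1: Fix $Q\ge2$. Put $\kappa=L/\mu$, $J=\lceil\sqrt\kappa\ln(36\kappa nQ^2)\rceil$, $y_0=\bar x$ and $s_k=D(1-1/Q)^k$, where $D=\|\bar x-\underline x\|_\infty$.

2: For $k=0,1,\dots$, obtain $y_{k+1}$ from $y_k$ by the $J+1$ steps of Lemma 2.4 on the fixed set $K_{t+s_k}(y_k)$.

---

**Theorem 3.9.** *In this setting, let $B=(4\Lambda)^q$ and $Q\ge16B$. Outside a set of levels of measure at most $64BD/Q$, the greatest solution $M(t)$ of the QVI satisfies*
$$\|y_k-M(t)\|_\infty\le3QD(1-1/Q)^k\qquad(k\ge0).$$
*Thus accuracy $\eta\in(0,D)$ takes $O\big(Q\sqrt\kappa\,\log(\kappa nQ)\log(QD/\eta)\big)$ gradient projection steps.*

*Proof.* Let $S(v)$ solve the variational inequality for $\mathcal A$ on $\Gamma(v)$. If $v\le v'+a$ with $a\ge0$, the gradient projection iterations on $\Gamma(v)$ and $\Gamma(v')$ with step $\mu/L^2$ preserve the relation $x\le x'+a$. So $S$ satisfies (23). As in Corollary 3.8, the maps $T_tx=S(c(x)+\Lambda t)$ satisfy (24) and (7), with $\nu=1/2$.

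Let $g$ be as in Theorem 3.4. By Lemma 2.2, $8B(1+g^*(t))\le Q$ outside a set of the stated measure. Fix such a level.

Define $u_0=\bar x$ and $u_{k+1}=T_{t+2s_k}u_k$. This sequence decreases and stays above $M(t)$. Put
$$A_k=\|u_k-u_{k+1}\|_\infty,\qquad G_k=\|u_k-M(t)\|_1+2s_k,\qquad\Psi_k=A_k+BG_k.$$
By (7), $\Psi_{k+1}\le\Psi_k-A_k/2$.

By (24), $u_k\le x+A_k$ implies $u_k\le T_{t+2s_k+A_k}x+A_k$. Iterating from $x=\bar x$ gives $u_k\le M(t+2s_k+A_k)+A_k$. Hence $G_k\le(1+g^*(t))(A_k+2s_k)$ and $\Psi_k\le\frac Q4(A_k+s_k)$. It follows that
$$\Psi_{k+1}\le(1-2/Q)\Psi_k+s_k/2.$$
Since $\Psi_0\le4BD\le Qs_0$, induction gives $\Psi_k\le Qs_k$. Therefore $u_k\to M(t)$, and
$$\|u_k-M(t)\|_\infty\le\sum_{j\ge k}A_j\le2Qs_k.$$

It remains to show that $M(t)-s_k\le y_k\le u_k+s_k$. This is clear for $k=0$. If it holds for $k$, then by (24) the point $\hat y=T_{t+s_k}y_k$ lies between $M(t)$ and $u_{k+1}$. Hence $\|y_k-\hat y\|_\infty\le3Qs_k$. Lemma 2.4 and the choice of $J$ give $\|y_{k+1}-\hat y\|_\infty\le s_k/2\le s_{k+1}$, which completes the induction. □

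**Remark 3.10.**
(a) In Corollary 3.7, let $t$ be uniform on an interval of length $\sigma$ on which $X$ is invariant. Take $\gamma=\mu/L^2$, $\alpha=1$ and $\theta=1/\phi$. By (12), with probability at least $1-\beta$, the greatest solution in $X$ is found to accuracy $\eta\in(0,D)$ within
$$O\Big(\frac{L^2}{\mu^2}\,B\Big(1+\frac D{\sigma\beta}\Big)\log\frac{11BD}\eta\Big)$$
iterations, where $B=(1+\Lambda\Lambda')\sqrt n$.

(b) Fix any starting point. By Theorem 3.6 and the Borel–Cantelli lemma, at almost every level Algorithm 1 with $\alpha=2^{-j}$ converges linearly for all sufficiently large $j$.

## 4 Examples

All the examples have the form $T_tx=P_X(c(x)+\Lambda t)$ with $c$ increasing. This is the step (2) in $L^2$ for $\mathcal A(x)=x-\bar x$, $\gamma=1$ and the constraint (25). We use the norm $\|\cdot\|_\infty$.

**Example 4.1** (The order $\alpha$ in Theorem 3.6 is sharp). Following an idea of Smale [17], we place a rotation on a plane in which no two points are ordered. Identify $a+ib\in\mathbb C$ with $(a,-a,b,-b)\in\mathbb R^4$. On this plane,
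$$\max_iu_i=\|u\|_\infty\in[|u|/\sqrt2,|u|].$$

Given $\theta$ and $\alpha$, let $N=\lceil2\pi/\alpha\rceil$ and $\zeta=e^{2\pi i/N}$. Then $\alpha/2\le|\zeta-1|\le\alpha$. With $r_k=\alpha\zeta^k$, the recursion (9) has a periodic solution $\hat p_k$ given by
$$\hat\delta_k=-\frac{(1-\theta)\alpha}{\zeta-\varrho}\zeta^k,\qquad\hat w_k=W\zeta^k.$$
Here $|\hat\delta_k|\le\alpha$. Hence $\frac58\alpha\le|\hat w_{k+1}-\hat w_k|\le\frac98\alpha$ and $\frac58\le|W|\le\frac94$.

Put $v_k=\hat w_k+\zeta^k$. For $j\not\equiv k\pmod N$,
$$\|\hat w_j-\hat w_k\|_\infty\ge0.44\alpha,\qquad\|v_j-v_k\|_\infty\le4\|\hat w_j-\hat w_k\|_\infty.$$
On $X=[-4,4]^4$ define, with a componentwise minimum,
$$c(x)=\min_{0\le j<N}\Big\{v_j+44\big(\max_i(x-\hat w_j)_i-\alpha/5\big)_+\Big\},\qquad\Lambda=44.$$
This map is increasing and $44$-Lipschitz. So Assumption 3.1 holds with $\nu=1/2$, $B=176$ and $D=8$, for every $\alpha$. The two preceding inequalities show that $c(x)=v_k$ whenever $\|x-\hat w_k\|_\infty\le\alpha/5$.

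Start at $x_0=z_0=\hat w_0$, and let $|\Lambda t|\le\alpha/50$. Then
$$\|p_1-\hat p_1\|\le\varrho\alpha+|\Lambda t|\le\alpha/5.$$
The updates are convex combinations, so $\|p_k-\hat p_k\|\le\alpha/5$ for all $k\ge1$. Thus $\|w_{k+1}-w_k\|_\infty\ge0.04\alpha$, and the algorithm fails to converge on an interval of levels of length $\alpha/1100$.

**Example 4.2** (The factor $BD/\sigma$ is needed). Let $X=[0,1]^n$, $0<\sigma<1$, $\Lambda=1$ and
$$c_i(x)=(1-\sigma/n)x_i-(i-1)\sigma/n.$$
Then $\nu=1/2$, $B=n$ and $D=1$. For $(i-1)\sigma/n<t<i\sigma/n$, the $i$th coordinate has an interior fixed point with slope $1-\sigma/n$. From $\bar x$, its error is at least $(1-\alpha\sigma/n)^k$ times the initial error. So the convergence factor is at least $1-\alpha\sigma/(BD)$ at almost every $t\in(0,\sigma)$. For fixed $\theta$, this matches (12) up to a constant in the exponent.

**Example 4.3** (Exceptional levels occur, and (7) cannot be dropped). On $X=[0,1/2]$, take $c(x)=x-x^2$ and $\Lambda=1$, and start at $\bar x$. At $t=0$, the numbers $e_k=\min\{x_k,z_k\}$ satisfy $e_{k+1}\ge e_k-e_k^2$. The convergence to $0$ is therefore sublinear.

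Next take $\Omega=(0,1)$, $X=\{0\le x\le1\}$, $\Lambda=1$ and $c(x)(\xi)=x(\xi)-\xi$. Condition (6) holds, and $M(t)$ is the indicator of $\{\xi\le t\}$. From $\bar x$ we have $x_k(\xi)\ge1-k(\xi-t)$ for $\xi>t$. Hence $\|x_k-M(t)\|_1\ge1/(2k)$ for large $k$, at every level $t\in(0,1)$.

## 5 Conclusion

For the order-preserving QVIs considered here, one generic scalar replaces the smallness and concavity conditions behind earlier linear convergence theorems. From an extremal starting point, C-FISTA converges linearly at almost every level. From an arbitrary starting point in the invariant interval, the exceptional levels have measure $O(\alpha)$, and this order is sharp. The constant in Theorem 3.6 is far too large to guide the choice of $\alpha$ in practice, and its best dependence on $B$ and $\nu$ remains open.
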